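# A Short Proof of ADMG Identifiability in the Presence of Latent Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hidden common causes are often represented by an acyclic directed mixed graph (ADMG). Ashman et al. (2023) state that a bow-free ADMG is determined by the observational distribution under a non-linear additive noise model and residual faithfulness. Their argument classifies each pair of variables through three characterizations that quantify over regression functions. We give a shorter proof, which subtracts the mechanisms of two models with the same distribution and perturbs a single noise variable. It uses no external result and no assumption of smoothness, support or non-linearity. It also identifies the mechanisms up to additive constants.

## 1 Introduction

When two observed variables are dependent, one may cause the other, or both may respond to something unobserved. These explanations predict different effects of an intervention, and conditional independence alone cannot always separate them (Spirtes et al., 2000). Restricting the form of the structural equations can.

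The main theoretical result of Ashman et al. (2023, Proposition 1) is of this kind. Each variable is the sum of a function of its observed parents, a function of its latent parents, and a noise term, and no pair is both confounded and directly linked. Under the residual faithfulness condition that they impose before their lemmas, the whole ADMG is identifiable. Their proof has one lemma for each of three cases: a bidirected edge, no edge, and a directed edge. A fourth lemma supports these by asserting that a variable's own noise cannot be removed by regression on the other variables. That step is delicate because the regressors may include descendants, and it fails in the generality stated (Appendix C.2).

We avoid this step by using only the *last* variable, in causal order, on which a function depends. No later argument of the function is available to cancel that variable's noise. Our contributions are:

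1. **A short proof of ADMG identifiability (Section 4).** One perturbation lemma, applied twice, replaces the three characterizations and the lemma supporting them.
2. **Identifiability of mechanisms and treatment effects (Sections 4 and 5).** The same argument determines each mechanism up to a constant, and hence every interventional distribution.

## 2 Related Work

**Identifiability through residual independence.** Residual faithfulness and the three pairwise characterizations come from Maeda and Shimizu (2021), whose mechanisms are sums of univariate functions. Ashman et al. (2023) allow interactions among the observed parents and among the latent parents, and refer back to that work for part of the argument. Pham et al. (2026) refine the characterizations to handle some bows, and remark that the basic ones carry over to the model of Ashman et al. We know of no earlier proof for this model that avoids them. For linear non-Gaussian models, Wang and Drton (2023) prove generic identifiability of bow-free graphs. They exploit the independence of the errors of a parent and its child, which is also our only use of bow-freeness.

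**Comparing two causal models.** Taking two models of one distribution and examining an extremal node where they disagree is the strategy of Peters et al. (2011; 2014) for unconfounded models. The triangular dependence of variables on noises is also standard, and underlies LiNGAM (Shimizu et al., 2006). We apply these ideas to the difference of two mechanisms.

## 3 Background

### 3.1 Mixed Graphs

An ADMG $G=\{G_D,G_B\}$ on nodes $1,\dots,D$ consists of a directed acyclic graph $G_D$ and a set $G_B$ of bidirected edges. It is *bow-free* if no pair of nodes carries both a directed and a bidirected edge. A numbering of the nodes is *topological* for $G$ if $j<i$ for every edge $j\to i$.

### 3.2 The Last Variable of a Function

A function $\varphi:\mathbb R^n\to\mathbb R$ *depends on* coordinate $k$ if it takes different values at two points that differ only in that coordinate. Let $\operatorname{last}(\varphi)$ be the largest such $k$, or $0$ if there is none. Changing coordinates one at a time shows that $\varphi$ is determined by its first $\operatorname{last}(\varphi)$ arguments. In particular, $\operatorname{last}(\varphi)=0$ means that $\varphi$ is constant.

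## 4 Establishing ADMG Identifiability by Comparing Residuals

**Definition 1 (Structural identifiability).** The ADMG is identifiable in a family of models if any two members with the same distribution of $\mathbf x=(x_1,\dots,x_D)$ have the same ADMG.

**Assumption 1 (Additive noise).** There are measurable functions $f_i,h_i$ and mutually independent exogenous variables $u_1,\dots,u_M,\epsilon_1,\dots,\epsilon_D$ such that

$$x_i=f_i(\mathbf x)+h_i(\mathbf u)+\epsilon_i,\qquad i=1,\dots,D. \tag{1}$$

The ADMG has $j\to i$ exactly when $f_i$ depends on $x_j$. For $i\ne j$, it has $i\leftrightarrow j$ exactly when $h_i$ and $h_j$ depend on a common $u_m$.

This is the model of Ashman et al., with their parentless latent variables and their minimality convention that no edge is idle. We call the $f_i$ the *mechanisms*.

**Assumption 2 (No bows).** The ADMG is bow-free.

Ashman et al. require each latent variable to confound a pair of non-adjacent observed variables. We need only bow-freeness, which they deduce from this in their Section 5.3.

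Recursive substitution in (1) defines $\mathbf x(\mathbf u,\boldsymbol\epsilon)$ for every $(\mathbf u,\boldsymbol\epsilon)\in\mathbb R^{M+D}$. We say that $\varphi(\mathbf x)$ *involves* an exogenous variable if $\varphi(\mathbf x(\mathbf u,\boldsymbol\epsilon))$ depends on that coordinate. Any formula for this function must then have a term containing that variable.

For each node $i$, fix a class $\mathcal G_i$ of admissible regression functions, which are measurable and do not depend on $x_i$. The classes are arbitrary, but are the same for all models being compared.

**Assumption 3 (Residual faithfulness).** Each $f_i$ lies in $\mathcal G_i$. For $i\neq j$, $g_i\in\mathcal G_i$ and $g_j\in\mathcal G_j$, the residuals $x_i-g_i(\mathbf x)$ and $x_j-g_j(\mathbf x)$ are statistically dependent whenever they involve a common exogenous variable.

This is the standing condition of Ashman et al. (Section 4 and Definition 2), with the range of the regression functions made explicit. Their proof also uses the mechanisms as regression functions (their Appendix A.3), and its final step needs the same functions to be admissible in both models. The wording of their proposition does not repeat the condition, but the proposition is false without it (Appendix C.1).

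Write $r_i=x_i-f_i(\mathbf x)=h_i(\mathbf u)+\epsilon_i$ for a model's own residuals. We need two lemmas, both proved in Appendix A.

**Lemma 1 (Bidirected edges).** *Under Assumptions 1 and 3, for $i\ne j$, we have $i\leftrightarrow j$ if and only if $r_i$ and $r_j$ are dependent.*

Now take two models that satisfy Assumptions 1–3 and give the same distribution of $\mathbf x$, and mark the second with primes. Two functions of $\mathbf x$ are independent in one model exactly when they are independent in the other. Put $d_i=f_i-f_i'$. In terms of the exogenous variables of the first model, the residuals of the second are

$$r_i'=x_i-f_i'(\mathbf x)=h_i(\mathbf u)+\epsilon_i+d_i(\mathbf x). \tag{2}$$

**Lemma 2 (Last variable).** *Let the numbering be topological for $G$. If $k\to i$ is an edge of $G'$ and $\operatorname{last}(f_k')<k$, then $\operatorname{last}(d_i)\neq k$.*

Number the nodes topologically for $G$. Identifiability follows in three steps.

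**Step 1: the numbering is topological for $G'$.** Otherwise, choose an edge $k\to i$ of $G'$ with $k>i$ and with $k$ as large as possible. By maximality, neither $i$ nor $k$ has a parent in $G'$ larger than $k$. Hence $\operatorname{last}(f_k')<k$ and $\operatorname{last}(f_i')=k$. Since $\operatorname{last}(f_i)<i<k$, we get $\operatorname{last}(d_i)=k$, contradicting Lemma 2.

**Step 2: every $d_i$ is constant.** By Step 1, Lemma 2 applies to every directed edge of $G'$. Exchanging the models only changes the sign of $d_i$, so its conclusion also holds for every directed edge of $G$. Suppose $k=\operatorname{last}(d_i)\geq1$. Then $f_i$ or $f_i'$ depends on $x_k$, so $k\to i$ is an edge of $G$ or $G'$, a contradiction. Thus $f_i$ and $f_i'$ differ by a constant, and $G_D=G_D'$.

**Step 3: the bidirected edges agree.** By Step 2, $r_i$ and $r_i'$ differ by a constant for every $i$. Lemma 1 gives $G_B=G_B'$.

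This proves the main result.

**Proposition 1 (Identifiability of ADMGs).** *Two models that satisfy Assumptions 1–3 and induce the same distribution of $\mathbf x$ have the same $G_D$ and the same $G_B$. Moreover, their mechanisms agree up to additive constants.*

The two models may have different noise distributions and different numbers of latent variables. Residual faithfulness is used only for the regression functions $f_i$ and $f_i'$.

## 5 Consequences for ADMG Learning

### 5.1 Treatment Effects

A model can be written as $x_i=f_i(\mathbf x)+r_i$, where the joint law of the $r_i$ is determined by the $f_i$ and the law of $\mathbf x$. An intervention replaces some of these equations by fixed values and leaves the law of the $r_i$ unchanged. By Proposition 1, passing to another model of the same distribution only moves a constant from $f_i$ to $r_i$. Every interventional distribution is therefore identifiable.

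### 5.2 Maximizing the Evidence Lower Bound

Ashman et al. fit model parameters $\theta$ and variational distributions $q(G)$ and $q(\mathbf u\mid\mathbf x,G)$ by maximizing an evidence lower bound. For data with density $p^0$, its per-sample limit is

$$\mathcal L(\theta,q)=\sum_G q(G)\,\mathbb E_{p^0}\Big[\log p_\theta(\mathbf x;G)-\mathrm{KL}\big(q(\mathbf u\mid\mathbf x,G)\,\|\,p_\theta(\mathbf u\mid\mathbf x,G)\big)\Big].$$

Their second proposition follows from Proposition 1 by the likelihood argument they use. We include it in Appendix B for completeness.

**Proposition 2 (Recovery of the true ADMG).** *Suppose that each $p_\theta(\cdot\,;G)$ is the density of a model with ADMG $G$ satisfying Assumptions 1–3, and that $\mathbb E_{p^0}|\log p_\theta(\mathbf x;G)|<\infty$. Suppose also that $p^0=p_{\theta^*}(\cdot\,;G^0)$ for some $\theta^*$, and that the variational family contains the point masses on graphs and the exact posteriors of $\mathbf u$. Then every maximizer of $\mathcal L$ has $q(G^0)=1$.*

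## 6 Conclusion and Future Work

Given residual faithfulness, identifiability of a bow-free ADMG follows from the triangular form of the structural equations. Non-linearity matters only in deciding whether that condition holds. It would be useful to have checkable criteria for it in concrete non-linear families. By the proof above, such criteria need only cover the mechanisms of the family.

# Appendix

## A Proof of Lemmas 1 and 2

### A.1 Proof of Lemma 1

If $i\leftrightarrow j$, then $r_i$ and $r_j$ involve a common $u_m$, so they are dependent by Assumption 3. Otherwise they are functions of disjoint sets of exogenous variables, so they are independent. ∎

### A.2 Proof of Lemma 2

Suppose $\operatorname{last}(d_i)=k$. Choose $\mathbf a,\mathbf b\in\mathbb R^D$ that differ only in coordinate $k$ and satisfy $d_i(\mathbf a)\ne d_i(\mathbf b)$. In the first model, fix any $\mathbf u$ and set $\epsilon_j=a_j-f_j(\mathbf a)-h_j(\mathbf u)$ for all $j$, so that $\mathbf x=\mathbf a$.

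Now add $b_k-a_k$ to $\epsilon_k$. The numbering is topological, so $x_1,\dots,x_{k-1}$ stay fixed and $x_k$ becomes $b_k$. By (2):

- $r_k'$ changes by $b_k-a_k\neq0$, because $f_k$ and $f_k'$, and hence $d_k$, are functions of $x_1,\dots,x_{k-1}$.
- $r_i'$ changes by $d_i(\mathbf b)-d_i(\mathbf a)\ne0$, because $i\neq k$ and $d_i$ is a function of $x_1,\dots,x_k$.

Both residuals involve $\epsilon_k$, so they are dependent by Assumption 3 for the first model. Lemma 1 for the second model then gives $k\leftrightarrow i$ in $G'$. Together with $k\to i$ this is a bow, contradicting Assumption 2. ∎

## B Proof of Proposition 2

Since KL divergences are non-negative,

$$\mathcal L(\theta,q)\le\mathbb E_{p^0}[\log p^0]-\sum_G q(G)\,\mathrm{KL}\big(p^0\,\|\,p_\theta(\cdot\,;G)\big)\le \mathbb E_{p^0}[\log p^0].$$

The upper bound is attained by $\theta^*$, the point mass at $G^0$, and the exact posterior. At any maximizer, therefore, every $G$ with $q(G)>0$ satisfies $p_\theta(\cdot\,;G)=p^0$ almost everywhere. Proposition 1 gives $G=G^0$. ∎

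## C Additional Discussion of the Assumptions

Nothing in this appendix is used in the proofs.

### C.1 The Role of Residual Faithfulness

**The condition cannot be dropped.** Reversible additive noise models were classified by Zhang and Hyvärinen (2009). A convenient instance is the law of Arnold and Strauss (1988) in logarithmic coordinates:

$$p(x_1,x_2)\propto\exp\big(x_1+x_2-e^{x_1}-e^{x_2}-e^{x_1+x_2}\big).$$

Given $x_1$, the variable $e^{x_2}$ is exponential with rate $1+e^{x_1}$. Hence $x_2=-\log(1+e^{x_1})+\epsilon_2$ with $\epsilon_2$ independent of $x_1$. By symmetry, the same holds with the indices exchanged. Both $1\to2$ and $2\to1$ thus fit Assumptions 1 and 2, with a smooth non-linear mechanism.

Each of these models is residual faithful for its own mechanisms, since its own residuals share no exogenous variable. The admissible functions must therefore be common to the models being compared.

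**The meaning of "involves".** We follow Ashman et al., whose condition concerns the terms that appear in a residual. For continuous functions and exogenous variables of full support, involving a variable is equivalent to not being almost surely a function of the others. Indeed, resampling an involved variable changes the value on a non-empty open set, which has positive probability.

Maeda and Shimizu (2021) equate having a term in a noise with being marginally dependent on it. Pham et al. (2026) adopt the marginal version, together with ordinary faithfulness. We make no claim about that combination, but the marginal version alone cannot replace Assumption 3.

To see this, let $s_1,s_2$ be fair signs and let $e_1,e_2,e_3$ be uniform on $(-\tfrac12,\tfrac12)$, all independent. Put $s_3=s_1s_2$ and $x_i=s_i+e_i$. Then $x_i=\operatorname{sgn}(x_jx_k)+e_i$ whenever $\{i,j,k\}=\{1,2,3\}$, with $x_j,x_k,e_i$ independent. All three colliders therefore fit. With $\mathcal G_i=\{0,\operatorname{sgn}(x_jx_k)\}$, each noise is independent of every admissible residual of another node, so the marginal version holds vacuously.

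### C.2 Regression Can Remove a Variable's Own Noise

The supporting lemma of Ashman et al. (Lemma 4) asserts that $x_i-g(\mathbf x_{-i})$ is never independent of $\epsilon_i$, with no restriction on $g$ beyond non-linearity. Take independent standard Gaussian noises and

$$x_1=\epsilon_1,\qquad x_2=x_1^2+\epsilon_2,\qquad x_3=x_1+x_1^2+x_2^2+\epsilon_3.$$

For $g(x_2,x_3)=x_3-x_2-x_2^2$ we obtain $x_1-g(x_2,x_3)=\epsilon_2-\epsilon_3$, which is independent of $\epsilon_1$. The lemma is therefore false as stated. This $g$ is linear in $x_3$, so it lies outside the narrower class of Maeda and Shimizu (2021).

The cancellation uses two descendants of $x_1$. It cannot occur in Lemma 2 above, where neither $d_i$ nor $d_k$ depends on a variable later than $x_k$.
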